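# Streamed Distinct Counting at a Fixed Cardinality

Claude

*Autonomous unpublished manuscript*

**How Far the Martingale Estimator Can Be Beaten**

## ABSTRACT

The martingale estimator is the standard way to count the distinct elements of a single stream. Ting left open whether it has minimum variance among unbiased estimators when the cardinality $n$ is fixed. This paper answers the question and bounds the possible improvement. Throughout, hashing is fully random, the sketch never saturates, and an estimator may use the hash values of all items that modified the sketch.

The martingale estimator has uniformly minimum variance exactly when the uncut area is determined by the number of modifications. For every other sketch, no estimator does. For HyperLogLog and Min-count of any size $m\ge2$, explicit corrections keep it unbiased and multiply its variance by at most $1-c$ at every $n$, where $c>0$ depends on $m$. On other sketches its variance is infinite although an accurate unbiased estimator exists.

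A lower bound, valid for every sketch and every $n$, shows that the gain vanishes for large HyperLogLog and Min-count sketches at large cardinalities. For Min-count, the exact minimax unbiased estimator is constructed. Its worst-case relative variance is $\frac1{2(m-1)}-\frac{1+o(1)}{4m^3}$ as $m\to\infty$, where the first term is that of the martingale estimator.

**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Probabilistic algorithms

**Keywords**

distinct elements, martingale estimator, area cutting, admissibility, minimax estimation

## 1. INTRODUCTION

Databases and network monitors estimate distinct counts from small sketches such as HyperLogLog [6] and Min-count [7]. When the data arrive in one stream, the estimator can also watch the sketch change. The martingale estimator of Ting [15], found independently by Cohen [3], exploits this and halves the variance of the best batch estimator for Min-count [2].

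Ting proved that the estimator is optimal at the times when the sketch is modified. For fixed $n$ he gave a sufficiency argument for two bitmap sketches and left the general case open [15, section 3.2]. Pettie, Wang and Yin [13] later proved optimality under a stronger form of unbiasedness, in which the increments of the estimate are unbiased given the current state. The estimator is now commonly described as unbiased and optimal [5]. Other lower bounds concern the final sketch alone [2, 12].

This paper treats all estimators that are unbiased in the ordinary sense. In this class the martingale estimator is usually not optimal. For both HyperLogLog and Min-count it is even *inadmissible*: another unbiased estimator is never worse, and is strictly better whenever the martingale estimator has any error.

The gains are small for large sketches, and we prove that they must be. Table 1 gives the answer for Min-count.

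| Unbiased estimator | $n^2/\mathrm{Var}$ as $n\to\infty$ | Source |
|---|---|---|
| Best batch | $m-2$ | [2] |
| Martingale | $2m-2$ | [3, 15] |
| Minimax over $n$ | $2m-2+(1+o(1))/m$ | Theorems 9, 10 |
| Best at one chosen $n$ | between $2m-\frac43-o(1)$ and $2m$ | Corollary 2, Theorem 10 |

Table 1: Precision of Min-count with $m$ samples. The $o(1)$ terms are for $m\to\infty$.

Section 2 describes the model. Section 3 proves the general lower bound and characterizes exact optimality. Section 4 improves the estimators for existing sketches. Section 5 uses the self-similarity of Min-count to solve its minimax problem.

## 2. COUNTING FROM THE HISTORY OF A SKETCH

Distinct items receive independent, identically distributed hash values. The sketch starts in a fixed state and duplicates never modify it, so we consider a stream of $n$ distinct items.

The *history* $H_n$ is the ordered list of hash values of the items that modified the sketch. It determines all intermediate sketches but does not record how long each lasted. The *area* of a sketch is the probability that a new item modifies it. We assume that the area is always positive, which makes the martingale estimator unbiased.

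| Symbol | Description |
|---|---|
| $m$ | Number of bins or samples |
| $K$ | Number of modifications so far |
| $q_i$ | Area after $i$ modifications |
| $Q_t$ | Area after $t$ distinct items |
| $O_t$ | $(1-Q_t)/Q_t$, the odds against a modification |

Table 2: Table of symbols

An *estimator* is a measurable function $f$ of the history. This covers every algorithm that updates auxiliary variables only when the sketch changes. Private randomness can be averaged out without increasing the variance. An estimator is *unbiased* if $\mathbb E_nf=n$ for all $n\ge0$.

The martingale estimator and its variance are [13, 15]

$$\hat N=\sum_{i<K}\frac1{q_i},\qquad \mathrm{Var}_n\hat N=\sum_{t<n}\mathbb E\,O_t. \tag{1}$$

### 2.1 The likelihood

Let $\nu_k$ be the law of $H_k$ restricted to the event that all of the first $k$ items modify the sketch. It has positive mass. Distributing the other $n-k$ items among the $k+1$ states gives

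$$P_n(K=k,\ H_n\in dh)=\nu_k(dh)\,L_n(q_0,\dots,q_k), \tag{2}$$

where

$$\sum_{n}L_n(q_0,\dots,q_k)\,\zeta^n=\zeta^k\prod_{i=0}^k\frac1{1-(1-q_i)\zeta}. \tag{3}$$

Thus the list of areas is sufficient, as observed in [15, Theorem 4]. Also, $L_n$ is nonincreasing in each argument.

## 3. OPTIMALITY

### 3.1 A lower bound at every cardinality

The variance in (1) is a sum of arithmetic means. The corresponding sum of harmonic means is a lower bound for all unbiased estimators. As in the Chapman–Robbins bound [1], only two parameter values are needed.

**THEOREM 1.** *For every sketch, every $n\ge1$, and every estimator with $\mathbb E_nf-\mathbb E_{n-1}f=1$,*

$$\mathrm{Var}_nf\ \ge\ \sum_{t<n}\frac1{\mathbb E[1/O_t]},$$

*where $1/\infty=0$.*

PROOF. Assume that the variance is finite. The history is a time-homogeneous Markov chain. Let $u_j(h)$ be the expected value of $f$ after $j$ more items, starting from $h$. For $t<n$ put

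$$\delta_t=u_{n-t}(H_t)-u_{n-t-1}(H_t).$$

Then $\mathbb E\delta_t=\mathbb E_nf-\mathbb E_{n-1}f=1$.

The process $u_{n-t}(H_t)$ is a martingale running from $\mathbb E_nf$ to $f(H_n)$. Given $H_t$, the next item leaves the history unchanged with probability $1-Q_t$, and the increment is then $-\delta_t$. The increment has mean zero, so its mean given a modification is $\delta_tO_t$. Its conditional second moment is therefore at least

$$(1-Q_t)\delta_t^2+Q_t\delta_t^2O_t^2=\delta_t^2O_t.$$

Hence $\mathrm{Var}_nf\ge\sum_{t<n}\mathbb E[\delta_t^2O_t]$. Whenever $\mathbb E[1/O_t]$ is finite, Cauchy–Schwarz gives $1\le\mathbb E[\delta_t^2O_t]\,\mathbb E[1/O_t]$. □

Conditionally unbiased increments force $\delta_t\equiv1$, and the proof then recovers the optimality result of [13]. Ordinary unbiasedness fixes only the mean of $\delta_t$.

Min-count keeps the $m$ smallest uniform hash values. HyperLogLog has $m$ bins, initially zero. Each item chooses a uniform bin and a value $j\ge1$ with probability $2^{-j}$, and each bin keeps its maximum.

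**COROLLARY 2.** *Let $f$ be unbiased. For Min-count with $n\ge m\ge2$,*

$$\mathrm{Var}_nf\ge\frac{(n-m)(n-m-1)}{2m},\qquad \mathrm{Var}_n\hat N=\frac{(n-m)(n-m+1)}{2(m-1)}.$$

*For HyperLogLog with $m\ge4$ and $n\ge m^3$,*

$$\mathrm{Var}_nf\ge(1-O(m^{-1/2}))\,\mathrm{Var}_n\hat N.$$

PROOF. For Min-count, $Q_t=1$ when $t<m$, and $Q_t\sim Beta(m,t-m+1)$ otherwise. In the latter case $\mathbb EO_t=(t-m+1)/(m-1)$ and $\mathbb E[1/O_t]=m/(t-m)$. Sum over $t$.

For HyperLogLog, let $S_1,\dots,S_m$ be the bins at time $t\ge m$, so that $Q_t=m^{-1}\sum_i2^{-S_i}$. We have $P(S_1\le j)\le\exp(-t2^{-j}/m)$ and $P(S_1>j)\le t2^{-j}/m$. Hence

$$\mathbb E4^{-S_1}=O(m^2/t^2),\qquad \mathbb E2^{S_1/2}=O(\sqrt{t/m}).$$

The bins are increasing functions of disjoint groups of multinomial counts, so they are negatively associated [10]. This gives $\mathrm{Var}\,Q_t=O(m/t^2)$. Together with the AM–GM and Jensen inequalities it also gives

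$$\mathbb EQ_t^{-2}\le\mathbb E\prod_i2^{2S_i/m}\le(\mathbb E2^{2S_1/m})^m\le(\mathbb E2^{S_1/2})^4=O(t^2/m^2).$$

By Cauchy–Schwarz,

$$\mathbb EQ_t\,\mathbb EQ_t^{-1}-1=\mathbb E[(\mathbb EQ_t-Q_t)/Q_t]=O(m^{-1/2}).$$

Since $1-Q_t\ge1/(2m)$, we have $1/O_t\le Q_t+2mQ_t^2$. Therefore

$$\mathbb EO_t\,\mathbb E[1/O_t]\le1+O(m^{-1/2}+m^2/t).$$

Use this in Theorem 1 for $t\ge m^{5/2}$. Since $\mathbb EO_t$ is increasing, the earlier terms make up an $O(m^{-1/2})$ fraction of (1). □

### 3.2 When the martingale estimator is optimal

Call the areas *deterministic* if each $q_k$ is constant $\nu_k$-almost everywhere. Call an unbiased estimator *uniformly best* if it has minimum variance among unbiased estimators at every $n$.

**THEOREM 3.** *If the areas are deterministic, then $\hat N$ is uniformly best. Otherwise no uniformly best estimator exists.*

PROOF. Since $K\le n$ and $P_n(K=n)>0$, the equations $\mathbb E_nR(K)=n$ are triangular. They have a unique solution $R$.

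Suppose that the areas are deterministic. Then $\hat N$ is a function of $K$, so $\hat N=R(K)$. By (2), $K$ is sufficient. For any unbiased $f$, the estimator $\mathbb E[f\mid K]$ is unbiased and has no larger variance, and it must equal $R(K)$. This is Ting's argument for bitmaps.

For the converse, we first show that $R(K)$ is the only candidate. Let $f$ be unbiased with $\mathrm{Var}_nf\le\mathrm{Var}_nR(K)$ for all $n$. Suppose inductively that $f=R(K)$ almost everywhere on $\{K<k\}$. At $n=k$, the two estimators then have the same mean on $\{K=k\}$. On that event $R(K)$ is constant, so the variance inequality forces $f=R(k)$ $\nu_k$-almost everywhere. Thus $f=R(K)$.

It remains to beat $R(K)$ at one cardinality. Let $k$ be the first index at which $q_k$ is not constant. Let $p$ be the mass of $\nu_k$, and let $\bar q$ and $\sigma^2>0$ be the mean and variance of $q_k$ under $\nu_k/p$.

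On $\{K\le k\}$, the estimator $\hat N$ is a function of $K$, and so equals $R(K)$. Comparing their means at $n=k+1$ gives

$$\int\bigl(R(k)+1/q_k-R(k+1)\bigr)\,q_k\,d\nu_k=0.$$

Hence $R(k+1)-R(k)=1/\bar q$.

Define $Z=0$ on $\{K<k\}$ and $Z=q_k-\bar q$ on $\{K=k\}$. Then $\mathbb E_nZ=0$ for $n\le k$. On each $\{K=j\}$ with $j>k$, successively choose a constant value of $Z$ that makes $\mathbb E_jZ=0$.

Since $L_{k+1}(q_0,\dots,q_k)=\sum_{i\le k}(1-q_i)$, we obtain

$$\mathbb E_{k+1}[Z;K=k]=-p\sigma^2,\qquad \mathbb E_{k+1}[Z;K=k+1]=p\sigma^2.$$

Thus $\mathrm{Cov}_{k+1}(R(K),Z)=p\sigma^2/\bar q>0$. For small $\epsilon>0$, the unbiased estimator $R(K)-\epsilon Z$ has smaller variance at $n=k+1$. □

For Min-count, $R(K)$ is the Recordinality estimator of Helmi et al. [9]. The proof shows that Recordinality is admissible among unbiased estimators, despite its much larger asymptotic variance.

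### 3.3 The gap can be infinite

Corollary 2 has no counterpart for general sketches, even mergeable and accurate ones.

**THEOREM 4.** *For every $\epsilon>0$ there is a mergeable sketch for which $\mathrm{Var}_n\hat N=\infty$ for all $n\ge2$, while an unbiased function of the final sketch has variance at most $\epsilon n^2$ for all $n$.*

PROOF. Hash each item to $d+1$ independent standard exponentials, and let $X_0,\dots,X_d$ be the coordinatewise minima. Fix $\lambda>0$. The sketch stores $X_0$ and $\min(X_i,\lambda X_0)$ for $1\le i\le d$. Two sketches are merged by taking coordinatewise minima.

The area is at most $(1+d\lambda)X_0$. Hence $\mathbb EO_1=\infty$, and (1) gives the first claim.

Let $A$ be the event that $X_i<\lambda X_0$ for all $i\ge1$. The statistic

$$F=1_A\,\frac{d-1}{X_1+\dots+X_d}$$

depends only on the final sketch, and the law of $F/n$ does not depend on $n\ge1$. So $F/\mathbb E_1F$ is unbiased, with the value $0$ on the empty sketch. As $\lambda\to\infty$, its relative variance tends to $1/(d-2)$ by monotone convergence. Take $d$ and then $\lambda$ large. □

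## 4. EXISTING METHODS AND THEIR IMPROVED ESTIMATORS

Theorem 3 leaves open whether a gain at one cardinality must be paid for at another. To improve all cardinalities together, we use a divided-difference identity between three histories.

Fix a list of areas $\mathbf q$, and write $\ell_{xy}=L_n(\mathbf q,x,y)$.

**LEMMA 5.** *For $1\ge x>y>z>0$ and every $n$,*

$$(x-z)\ell_{xz}=(x-y)\ell_{xy}+(y-z)\ell_{yz},\qquad \ell_{xy}\le\ell_{xz}\le\ell_{yz}.$$

PROOF. By (3), $(x-y)\ell_{xy}=L_n(\mathbf q,y)-L_n(\mathbf q,x)$, so the identity telescopes. The inequalities follow from the monotonicity of $L_n$. □

The identity lets us shift estimates between the three histories without changing any expectation. The martingale estimator is largest on the history ending in $(y,z)$, and lowering it there reduces the variance.

### 4.1 HyperLogLog

Algorithm 1 needs only the martingale estimate and a record of the last two modifications.

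**Algorithm 1** Corrected estimate for streaming HyperLogLog.

```
if the last two modifications raised the same bin,
   from j to j+α and then to j+β, then
    u ← area before these two modifications
    p ← 2^(−j) / m
    δ ← 1/(u − 3p/4) − 1/(u − p/2)
    if (α,β) = (1,2) then return N̂ −  δ/13
    if (α,β) = (1,3) then return N̂ + 3δ/13
    if (α,β) = (2,3) then return N̂ − 2δ/13
end if
return N̂
```

**THEOREM 6.** *For every $m\ge2$, the output $f$ of Algorithm 1 is unbiased. There is $c=c(m)>0$ such that $\mathrm{Var}_nf\le(1-c)\mathrm{Var}_n\hat N$ for all $n$.*

PROOF. At time $t$, the probability that bins 1 and 2 both exceed $j$ is at most $(t2^{-j})^2$. Hence $\mathbb EQ_t^{-1}=O(t+1)$ and $\mathrm{Var}_n\hat N=O(n^2)$, with constants depending on $m$. Write $f=\hat N+Z/13$. Since $|Z|\le12/u\le12\hat N$, all sums below converge absolutely.

Fix a history $h$ of length $k$ with final area $u$, and a bin with value $j$. Put

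$$x=u-p/2,\qquad y=u-3p/4,\qquad z=u-7p/8.$$

An item sets this bin to $j+1$, $j+2$ or $j+3$ with probability $p/2$, $p/4$ or $p/8$. With $C=\nu_k(h)p^2/32$, the three corrected extensions of $h$ have probabilities

$$P_{12}=4C\ell_{xy},\qquad P_{13}=2C\ell_{xz},\qquad P_{23}=C\ell_{yz}.$$

Lemma 5 reads $3\ell_{xz}=2\ell_{xy}+\ell_{yz}$. These extensions therefore contribute

$$\delta(-P_{12}+3P_{13}-2P_{23})=0$$

to $\mathbb E_nZ$.

The estimate $\hat N$ is equal on the first two extensions and larger by $\delta$ on the third. They thus contribute $-2\delta^2P_{23}$ to $\mathbb E_n[\hat NZ]$. Their contribution to $\mathbb E_nZ^2$ is

$$\delta^2(P_{12}+9P_{13}+4P_{23})\le26\,\delta^2P_{23}.$$

Different choices of history and bin have disjoint extensions. Summing shows that $f$ is unbiased and that

$$\mathrm{Var}_nf\le\mathrm{Var}_n\hat N-\tfrac2{13}\,\mathbb E_n[\delta^2;(\alpha,\beta)=(2,3)].$$

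The subtracted term is positive for every $n\ge2$. It remains to show that it is $\Omega(n^2)$.

Let $2^j\le n<2^{j+1}$. Consider the event that all bins equal $j$ after $\lfloor n/2\rfloor$ items, and that exactly two later items have value above $j$, both in bin 1, with values $j+2$ and then $j+3$. The relevant counts are asymptotically independent Poisson variables whose means are bounded above and below. So for large $n$ the event has probability bounded away from zero. On it, $\delta$ is a positive constant times $2^j$. □

### 4.2 Min-count

For Min-count, $q_0=\dots=q_{m-1}=1$, and the later ratios $q_{i+1}/q_i$ are independent $Beta(m,1)$ variables [15, section 6]. When $K>m$, let $(u,v,w)=(q_{K-2},q_{K-1},q_K)$ and define

$$Z=\frac{(v-w)\,\bigl[(v-w)-w/m-(u-v)\bigr]}{u^3}.$$

Put $Z=0$ when $K\le m$.

**THEOREM 7.** *For every $m\ge2$ and $\epsilon=4^{-m}/28$, the estimator $f=\hat N+\epsilon Z$ is unbiased. There is $c=c(m)>0$ such that $\mathrm{Var}_nf\le(1-c)\mathrm{Var}_n\hat N$ for all $n$.*

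PROOF. Note that $|Z|\le1/u\le\hat N$. Fix the areas up to $u$. By (2), the last two areas have weight

$$m^2(w/u)^{m-1}\ell_{vw}\,dv\,dw,\qquad 0<w<v<u.$$

For a function $\phi(v,w)$, we have

$$\iint Z\phi\,\ell_{vw}w^{m-1}\,dv\,dw=\frac1{u^3}\iiint_{u>x>y>z>0}I_\phi\;z^{m-1}\,dx\,dy\,dz,$$

where

$$I_\phi=(x-z)\phi(x,z)\ell_{xz}-(x-y)\phi(x,y)\ell_{xy}-(y-z)\phi(y,z)\ell_{yz}.$$

To check this, integrate out $y$, $z$ and $x$ in the three terms respectively.

For constant $\phi$, Lemma 5 gives $I_\phi=0$. Hence $\mathbb E_nZ=0$.

Given the areas up to $u$, the estimate $\hat N$ is a constant plus $1/v$. For $\phi=1/v$, Lemma 5 gives $I_\phi=-(y-z)(1/y-1/x)\ell_{yz}$. Integrating out $x$ yields

$$\mathrm{Cov}_n(\hat N,Z)=-\mathbb E_n[\psi/u^2;K>m],\qquad \psi=\Bigl(1-\frac wv\Bigr)\Bigl(1-\frac vu+\frac vu\ln\frac vu\Bigr).$$

The function $\psi$ is nonnegative, and it exceeds $1/14$ on $D=\{v<u/2,\ w<v/2\}$. Since $\ell_{vw}\le\ell_{v/2,\,w/4}$, a change of variables gives

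$$\iint\ell_{vw}w^{m-1}\,dv\,dw\le2\cdot4^m\iint_D\ell_{vw}w^{m-1}\,dv\,dw.$$

Let $J_n=\mathbb E_n[u^{-2};K>m]$. We have shown that $\mathrm{Cov}_n(\hat N,Z)\le-\epsilon J_n$ and $\mathbb E_nZ^2\le J_n$. Therefore

$$\mathrm{Var}_nf\le\mathrm{Var}_n\hat N-\epsilon^2J_n.$$

Both variances vanish for $n\le m$, and $J_n>0$ for $n>m$.

Finally, for large $n$ the following event has probability bounded away from zero. The first $\lfloor n/2\rfloor$ items include $m$ hashes in $(1/n,2/n)$ and none below $1/n$, and at least two later hashes are below $1/n$. On this event $K>m$ and $u\le2/n$. So $J_n=\Omega(n^2)$, whereas $\mathrm{Var}_n\hat N\le n^2$. □

## 5. SELF-SIMILARITY AND THE BEST ESTIMATOR FOR MIN-COUNT

### 5.1 An exactly self-similar process

Take a Poisson process of unit intensity on $(0,\infty)^2$, and call its coordinates time and height. Let $a(\tau)$ be the $m$-th lowest height among the points with time at most $\tau$.

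In the *continuous model* with parameter $\tau$, one observes the values $a_0<a_1<\cdots$ taken by $a$ on $(0,\tau]$. Write

$$\Gamma=\tau a_0,\qquad b_i=a_0/a_i,\qquad b=(b_i)_{i\ge0}.$$

To describe their law, introduce a reference law $\mathbb E^0$ under which $b_0=1$ and the ratios $b_{i+1}/b_i$ are independent $Beta(m,1)$ variables. Equivalently, $\{b_i:i\ge1\}$ is a Poisson process of intensity $m\,dx/x$ on $(0,1)$. With independent standard exponentials $e_i$, put

$$W=\sum_{i\ge0}b_ie_i,\qquad M_j=\mathbb E^0[W^{-j}\mid b].$$

Each $M_j$ is finite because $W\ge b_j(e_0+\dots+e_j)$.

**LEMMA 8.** *Fix $m\ge1$.*

*(a) The law of $(\Gamma,b)$ does not depend on $\tau$, and $\mathbb EF(\Gamma,b)=m\,\mathbb E^0[F(W,b)/W]$ for $F\ge0$.*

*(b) For every integer $n\ge1$, the continuous observation at $\tau=n$ can be simulated exactly from the Min-count history, without knowing $n$.*

*(c) As $\tau\to\infty$, the total variation distance between the set of observed $a_i$ below $1$ and the set of observed Min-count areas below $1$ at $n=\lceil\tau\rceil$ tends to zero.*

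PROOF. (a) Given the past of $a$, the $m-1$ lower heights are independent and uniform on $(0,a)$. So $a$ waits an exponential time of rate $a$ and is then multiplied by a $Beta(m,1)$ variable. Since $a(0+)=\infty$, its values over all time form a Poisson process of intensity $m\,da/a$, with conditionally independent holding times.

We apply the Mecke formula [11]. It evaluates an expected sum over Poisson points by inserting one point and integrating against the intensity. Put $W'=W-e_0$. An inserted value $a$ is current at time $\tau$ exactly when $W'\le\tau a<W'+e_0$. Substituting $x=\tau a$ gives

$$\mathbb EF(\Gamma,b)=m\int_0^\infty\mathbb E^0\bigl[F(x,b)\,1(W'\le x)\,e^{-(x-W')}\bigr]\frac{dx}x=m\,\mathbb E^0[F(W,b)/W].$$

(b) Give item $t$, with hash $U_t$, the time slot $(t-1,t]$. Place a point at height $-\ln(1-U_t)$ and a uniform time in the slot. Fill the slot above that height with an independent Poisson process. The result is a Poisson process of unit intensity.

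If item $t$ does not modify the sketch, all its points lie above $a(t-1)$. Deleting its slot therefore leaves the set of values of $a$ unchanged. The remaining slots can be generated from the history.

(c) The complete sequences of values below $1$ have the same law in both models, so take them to be equal. Couple the holding times at a value $q$ as

$$e/q\qquad\text{and}\qquad\lceil e/(-\ln(1-q))\rceil,$$

with a common standard exponential $e$. They differ by at most $1+e$. The first value below $1$ is reached at a $Gamma(m)$ time in one model and at time $m$ in the other.

The expected jump rate of $a$ at time $t$ is $\mathbb Ea(t)=m/t$. Thus, with probability tending to one, all of the following hold:

- Fewer than $\ln^2\tau$ values below $1$ are reached by time $2\tau$.
- The first $\lceil\ln^2\tau\rceil+1$ entry times differ between the models by less than $\sqrt\tau-1$.
- The process $a$ has no jump in $[\tau-\sqrt\tau,\tau+\sqrt\tau]$.

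The two observations then agree. □

Since $\Gamma\sim Gamma(m)$, part (a) implies that $W\sim Gamma(m+1)$ under $\mathbb E^0$.

### 5.2 The minimax estimator

Define

$$\gamma_m=\frac1{m\,\mathbb E^0[M_2^2/M_3]}-1.$$

This number is finite for every $m\ge1$.

**THEOREM 9.** *For Min-count with any $m\ge1$, there is an unbiased estimator with $\mathrm{Var}_nf\le\gamma_mn^2$ for all $n$. Every unbiased estimator satisfies $\limsup_{n\to\infty}\mathrm{Var}_nf/n^2\ge\gamma_m$.*

The construction is Pitman's estimator [14] for the continuous model. The lower bound uses the averaging argument of Girshick and Savage [8].

PROOF. For functions of $b$, define

$$\langle g,g'\rangle=m\,\mathbb E^0[gg'M_3],\qquad g_*=M_2/M_3.$$

By Lemma 8(a), the estimator $g(b)/a_0$ has mean $\tau\langle g,g_*\rangle$ and second moment $\tau^2\|g\|^2$. Also $\|g_*\|^2=1/(1+\gamma_m)$. Hence

$$f_*=(1+\gamma_m)\,g_*(b)/a_0$$

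has mean $\tau$ and variance $\gamma_m\tau^2$.

Simulate $f_*$ by Lemma 8(b), average over the auxiliary randomness, and return $0$ on the empty history. This proves the first claim.

For the lower bound, write an arbitrary estimator in the continuous model as $g(a_0,b)/a_0$. Average its relative squared error over $\tau\in[N,Ne^\Lambda]$ with density $1/(\Lambda\tau)$. Substituting $a=\Gamma/\tau$ turns this average into

$$\frac1\Lambda\int_0^\infty\mathbb E\Bigl[\Bigl(\frac{g(a,b)}\Gamma-1\Bigr)^2;\ aN\le\Gamma\le aNe^\Lambda\Bigr]\frac{da}a.$$

Fix $0<B<\Lambda/2$. For a set of $a$ of logarithmic length $\Lambda-2B$, the event inside the expectation contains $\{|\ln\Gamma|\le B\}$. Minimizing the quadratic conditionally on $b$ bounds the average below by $(1-2B/\Lambda)\rho_B$, where

$$\rho_B=m\,\mathbb E^0\Bigl[M_1^B-\frac{(M_2^B)^2}{M_3^B}\Bigr],\qquad M_j^B=\mathbb E^0\bigl[W^{-j}1(|\ln W|\le B)\mid b\bigr].$$

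The integrand lies between $0$ and $M_1$, and $m\,\mathbb E^0M_1=1$. By dominated convergence,

$$\rho_B\to\rho:=\frac{\gamma_m}{1+\gamma_m}\qquad\text{as }B\to\infty.$$

Now let $f$ be unbiased for Min-count, with $\mathrm{Var}_nf\le\gamma n^2$ for all large $n$. By sufficiency, we may assume that $f$ depends only on the areas. The estimator $f/(1+\gamma)$ has relative mean squared error at most $\gamma/(1+\gamma)$ for large $n$.

Apply it to the values below $1$ in the continuous model, and clip the result to $[N,Ne^\Lambda]$. For $\tau$ in this interval, clipping does not increase the loss and bounds it by $e^{2\Lambda}$. By Lemma 8(c), the risk is at most $\gamma/(1+\gamma)+o(1)$, uniformly on the interval, as $N\to\infty$.

Letting $N$, then $\Lambda$, and then $B$ tend to infinity gives $\gamma/(1+\gamma)\ge\rho$. Thus $\gamma\ge\gamma_m$. □

For $m=1$ the martingale estimator has infinite variance at every $n\ge2$, so the improvement is infinite. For every $m\ge2$, Theorems 7 and 9 give $\gamma_m<1/(2(m-1))$.

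### 5.3 The size of the improvement

**THEOREM 10.** *For Min-count, as $m\to\infty$,*

$$\gamma_m=\frac1{2(m-1)}-\frac{1+o(1)}{4m^3}.$$

*Moreover, for each $n_0$ there is an estimator, unbiased for all $n$, whose variance at $n_0$ is at most $n_0^2/(2m-\frac43-o(1))$. The $o(1)$ term does not depend on $n_0$.*

PROOF. Put

$$s=\sum_{i\ge1}b_i,\qquad \xi_1=s-m,\qquad \xi_2=\sum_{i\ge1}b_i^2-\frac m2.$$

The estimator $s/a_0$ is the martingale estimator of the continuous model. It has mean $\tau$ and variance $\int_0^\tau\mathbb E[1/a(t)]\,dt=\gamma^\circ\tau^2$, where $\gamma^\circ=1/(2(m-1))$. Thus $\langle s,g_*\rangle=1$ and $\|s\|^2=1+\gamma^\circ$, and

$$\min_\lambda\|g_*-\lambda s\|^2=\frac1{1+\gamma_m}-\frac1{1+\gamma^\circ}=(1+o(1))(\gamma^\circ-\gamma_m). \tag{4}$$

*Discarding rare events.* Under $\mathbb E^0$, the variables $\xi_1,\xi_2$ are centered Poisson sums, with

$$\mathbb E^0(\alpha\xi_1+\beta\xi_2)^2=m\int_0^1(\alpha x+\beta x^2)^2\,\frac{dx}x. \tag{5}$$

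By Bernstein's inequality, the event $G=\{|\xi_1|,|\xi_2|\le m^{0.6}\}$ fails with probability $\exp(-\Omega(m^{0.2}))$.

Let $\mu=1+s$ and $\sigma^2=\sum_{i\ge0}b_i^2$ be the conditional mean and variance of $W$. Since $W$ and $W^{-3}$ are negatively correlated given $b$, we have $g_*\le\mu$. Hölder's inequality and $W\sim Gamma(m+1)$ show that both $\|\mu1_{G^c}\|$ and the probability of $G^c$ in the continuous model decay faster than any power of $m$. All functions whose norms are taken below are $O(\mu)$, so we may work on $G$.

*Expanding the moments.* Given $b$, the $j$-th cumulant of $W$ is $(j-1)!\sum_ib_i^j=O(\mu)$. Hence $\eta=W/\mu-1$ has third and fourth moments $O(\mu^{-2})$ and eighth moment $O(\mu^{-4})$.

Since $b_i\le1$,

$$\mathbb E^0[e^{-tW}\mid b]=\prod_i(1+tb_i)^{-1}\le(1+t)^{-\mu}.$$

So the negative moments of $W$ are at most those of a $Gamma(\mu)$ variable. In particular, $\mathbb E^0[(1+\eta)^{-6}\mid b]=O(1)$ on $G$.

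For $j\le3$, the cubic Taylor polynomial of $(1+\eta)^{-j}$ has error $O(\eta^4(1+(1+\eta)^{-j}))$. By Cauchy–Schwarz, uniformly on $G$,

$$M_j=\mu^{-j}\Bigl(1+\frac{j(j+1)}2\,\frac{\sigma^2}{\mu^2}+O(m^{-2})\Bigr). \tag{6}$$

*The minimax constant.* By (6),

$$g_*=\mu-\frac{3\sigma^2}\mu+O(m^{-1})=\Bigl(1-\frac1{2m}\Bigr)s+D+O(m^{-0.8}),\qquad D=\frac{2\xi_1-3\xi_2}m.$$

We have $\mathbb E^0D=0$, and (5) gives $\mathbb E^0D^2=1/(4m)$. On $G$, $mM_3=(1+o(1))m^{-2}$ and $s=(1+o(1))m$. Consequently

$$\|D\|^2=\frac{1+o(1)}{4m^3},\qquad \langle D,s\rangle=o(m^{-3/2}),$$

and the remainder has norm $O(m^{-1.8})$. Since $\|s\|\to1$, the left side of (4) is $(1+o(1))/(4m^3)$. This proves the first claim.

*One chosen cardinality.* The law of $b$ does not depend on $\tau$, so we can weight by the precision that $b$ reveals. This device goes back to Cox's example of two measuring instruments [4].

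By Lemma 8(a), the estimator $T=M_1/(M_2a_0)$ has conditional mean $\tau$ given $b$. Its conditional variance is $\tau^2V$, where $V=M_1M_3/M_2^2-1$. Let $\omega=1_G/V$ and

$$f=n_0+\frac{\omega}{\mathbb E\omega}\,(T-n_0).$$

Then $f$ has mean $\tau$ for every $\tau$, and its variance at $n_0$ is $n_0^2/\mathbb E\omega$.

Put $\Theta=V/(1+V)$. Then $\mathbb E\Theta=\rho=1/(2m)+O(m^{-2})$. By (6), on $G$,

$$\frac\Theta\rho=1+\frac{2(\xi_2-\xi_1)}m+O(m^{-0.8}).$$

By (5), the middle term has second moment $1/(3m)$ under $\mathbb E^0$. The density $mM_1$ of the actual law of $b$ is $1+o(1)$ on $G$. Now use the identity

$$\frac1V=\frac1\rho-1-\frac{\Theta-\rho}{\rho^2}+\frac{(\Theta-\rho)^2}{\rho^2\Theta}.$$

Since $|\Theta-\rho|\le1$ and $G^c$ is negligible, taking expectations on $G$ gives

$$\mathbb E\omega=\frac1{\gamma_m}+\frac23+o(1)=2m-\frac43+o(1).$$

Transfer $f$ to Min-count as in Theorem 9. □

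## 6. DISCUSSION AND FUTURE WORK

For Min-count there are two scales of improvement. At one chosen large cardinality, an unbiased estimator can remove a $\Theta(1/m)$ fraction of the martingale variance. At all large cardinalities together, the best possible fraction is $(1+o(1))/(2m^2)$. The constant in the first statement lies asymptotically between $1/3$ and $1$ and is not determined here.

The corrections in section 4 use a constant number of extra variables, but their constants were not optimized. The minimax estimator uses the whole history, and we make no claim about its computational cost.

The minimax value for HyperLogLog remains open. Its scale invariance is only discrete, so the normalization in section 5 does not give exact unbiasedness. It also remains to characterize the sketches with random areas on which the martingale estimator is admissible.

## 7. CONCLUSION

For sketches that never saturate, the martingale estimator is a uniformly minimum variance unbiased estimator exactly when the areas are deterministic. For HyperLogLog and Min-count with $m\ge2$, it can be improved at all cardinalities at once, and on other sketches the improvement can be infinite. The harmonic mean bound limits the gain for every sketch, and for Min-count the minimax variance is determined exactly.
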